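# Adapting the Hough transform to unknown isotropic unimodal noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Points on a line segment in the unit disc are observed with errors in both coordinates. The error density is unknown, isotropic and radially nonincreasing. It satisfies a conditional variance bound that covers errors of length at most one, Gaussian errors of variance at most one, and their mixtures.

We construct a Hough transform estimator that learns its voting kernel from the data. With probability $1-\beta$ its error is at most $\omega_f(C\log(n/\beta)/n)$. Here $\omega_f$ is the Hellinger modulus of the projected noise, and $C$ depends only on the spread of the points along the line. For smooth unimodal designs and $e^{-n}\le\beta\le1/n$, this matches, up to a constant factor in sample size, a lower bound for estimators that know the noise. The match holds at every noise distribution in the class. If $k$ observations are replaced by outliers, independently of the others, $k$ is added to the logarithm.

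Unimodality in the plane cannot be weakened to unimodality of the projections. It makes the projected noise a mixture of the profiles $(R^2-y^2)_+^{1/2}$. If the exponent $1/2$ is replaced by any smaller positive number, every estimator misses the modulus, at some noise distribution, by a power of $n$ in sample size.

## Notation

We write $x_+=x\vee0$. For a sequence $a$, $\Delta a_j=a_j-a_{j+1}$. The norm $\|\cdot\|$ is the Euclidean or $\ell^2$ norm. The positive constants $c,C$ may change from line to line and are absolute unless stated otherwise.

# 1 Introduction

## 1.1 The Hough transform estimator

Let $U_\phi=(\cos\phi,\sin\phi)^T$. The line $\theta=(\phi,t)$ is the zero set of $e_\theta(z)=z^TU_\phi-t$, and $(\phi+\pi,-t)$ represents the same line. We use the metric
$$\rho(\theta,\theta')=\min\{|\phi-\phi'|+|t-t'|\},$$
where the minimum is over representations of the two lines.

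The Hough transform (HT) estimator selects the line whose template $\{|e_\theta|\le r/2\}$ contains the most data points. Dattner (2007) studied it under isotropic measurement errors. He proved consistency when the projections of the noise are strictly unimodal, found the breakdown point, and obtained the rate $n^{-1/3}$ for Gaussian noise. His simulations suggest taking $r$ near three standard deviations of the noise.

This leaves two questions. How accurately can voting locate a line? How should the votes be weighted when the noise is unknown? The answers depend strongly on the noise. Gaussian errors allow accuracy $n^{-1/2}$, errors uniform on a disc allow about $n^{-2/3}$, and a few precise points can be worth more than the rest of the sample.

We treat these cases with one estimator. A *kernel* is a bounded, even, compactly supported function $K\ge0$ that is nonincreasing on $[0,\infty)$. Voting with a kernel amounts to mixing templates of different widths.

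Suppose there are $2n$ observations, $n\ge2$, and let $P_n$ be the empirical measure of the first $n$. Fix a line $\theta$, a challenger $\theta'\ne\theta$ and a level $N\in\{1,\dots,n\}$. Put
$$w=\rho(\theta,\theta'),\qquad D=|e_\theta|/w,\qquad D'=|e_{\theta'}|/w,\qquad \tau=\sqrt{N/n}.$$
The first half of the sample produces a list of kernels.

**The wide kernel.** Let $\hat a_j=P_n(j\le D'<j+1)^{1/2}$ for $0\le j\le n$. Let $b$ minimize $\sum_{j<n}(\Delta b_j)^2$ subject to $\max_j|b_j-\hat a_j|\le\tau$. The vector $\Delta b$ is unique. Set $u_j=(\Delta b_j)_+/\|\Delta b\|$, with $u=0$ if $\Delta b=0$. The list contains
$$K^*=\sum_{j=0}^{n-1}\frac{u_j}{A_j}T_j,$$
where
$$T_j(y)=\frac12\int_j^{j+2}1\{|y|\le r\}\,dr,\qquad A_j=\tau+P_n(j-1\le D\le j+3)^{1/2}.$$

**The narrow kernels.** Let $m=\lceil\log_2n\rceil$. Divide $[-1,1]$ into the cells $\{|y|\le2^{-m}\}$ and $\{2^{-i-1}<|y|\le2^{-i}\}$, $0\le i<m$. Let $\mathcal K$ consist of the kernels that vanish outside $[-1,1]$, are constant on each cell, and take values in $\{0,2^{-m},\dots,2^{-1},1\}$. By monotonicity, $|\mathcal K|\le\binom{2m+2}{m+1}\le16n^2$. For each $K\in\mathcal K$ the list contains $K/A(K)$, where
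$$A(K)=\tau+\{P_nK^2(D)\vee P_nK^2(D')\}^{1/2}.$$

**The vote.** Form $N$ disjoint blocks of $\lfloor n/N\rfloor$ points from the second half. We say that $\theta'$ *defeats* $\theta$ at level $N$ if, for some kernel $K$ in the list, more than half of the block averages of $K(D')-K(D)$ exceed $8\tau$.

Let $N(\theta)$ be the largest level at which some line defeats $\theta$, or zero if there is none. The estimator is
$$\hat\theta\in\arg\min_\theta N(\theta).\tag{1.1}$$
It requires no template width, confidence level or bound on the number of outliers.

## 1.2 Literature survey

### 1.2.1 The HT and measurement errors

Goldenshluger and Zeevi (2004) established cube-root asymptotics for the HT in regression, and Dattner (2007) treated the polar form with errors in both variables. Princen, Illingworth and Kittler (1994) approached the choice of voting kernel through hypothesis testing. Bickel and Ritov (1987) studied efficient estimation with Gaussian measurement errors.

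### 1.2.2 Adaptation to unknown noise

For a fixed symmetric density with finite Fisher information, location can be estimated efficiently without knowing the density (Stone, 1975). Gupta, Lee and Price (2023) give finite-sample bounds in terms of a smoothed Fisher information.

A benchmark that also covers irregular densities is the Hellinger modulus (Donoho and Liu, 1991). The closest earlier work is Compton and Valiant (2025). They attain the modulus in the location model for mixtures of $L$ symmetric log-concave densities, losing a factor $L$ times powers of $\log n$ in sample size. They also show that a polynomial loss is unavoidable over all symmetric unimodal densities. Compton and Schramm (2026) extend the positive result to regression with exactly observed covariates. Han, Shetty and Shkrob (2026) attain the modulus up to logarithmic factors for Gaussian scale mixtures. Wang and Gao (2026) attain it up to constants, including at fixed confidence levels, for symmetric unimodal densities with monotone hazard rate.

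Our projected densities are mixtures of arbitrarily many semicircle laws. They may have infinitely many points of infinite slope, so they are not covered by these results on the modulus.

### 1.2.3 Statistical procedures related to the estimator

Estimation by pairwise tests goes back to Le Cam and to Birgé (1983). Majority votes over blocks follow Lugosi and Mendelson (2020), and the choice of level is in the spirit of Lepskii (1990). The sequence $b$ is a taut string, as in Davies and Kovac (2001). It minimizes a discrete Fisher information over a confidence region, an idea related to Huber (1964) and Donoho (1988).

In general this minimum can be far below the true information. The main new step here is to show that it is not, for projections of isotropic unimodal densities.

## 1.3 Summary

Section 2 collects standard tools. Section 3 gives the upper bound (Theorem 3.1), the lower bound for known noise (Theorem 3.2), the failure below exponent $1/2$ (Theorem 3.3), and the inequality behind the upper bound (Theorem 3.4).

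The results concern accuracy, and we do not study the computation of (1.1). At a fixed confidence level, the upper and lower bounds differ by a factor $\log n$ in sample size.

# 2 Preliminaries

## 2.1 Unimodal densities and the Hellinger modulus

An even density $f$ that is nonincreasing on $(0,\infty)$ is a positive mixture of indicators $1\{|y|<R\}$. Shifting $[-R,R]$ by $s\ge0$ reduces the length of its overlap with $[-r,r]$ by
$$\min\{2r,\ 2R,\ (s-|r-R|)_+\}.\tag{2.1}$$
Hence, for every kernel $K$ and every $s$,
$$\int K(y+s)f(y)\,dy\le\int K(y)f(y)\,dy.\tag{2.2}$$
This is the one-dimensional inequality of Anderson (1955).

Define
$$H^2(h)=\int\big(\sqrt{f(y+h)}-\sqrt{f(y)}\big)^2dy,\qquad \omega_f(\varepsilon)=\sup\{h\ge0:H^2(h)\le\varepsilon\}.$$
The function $H$ is continuous, nondecreasing and subadditive on $[0,\infty)$. In particular $2\omega_f(\varepsilon)\le\omega_f(4\varepsilon)$. The modulus is finite exactly when $\varepsilon<2$.

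We use Le Cam's inequality (Tsybakov, 2009, Chapter 2) in the following form. If $\int(\sqrt p-\sqrt q)^2\le\delta\le1$, any test between $p$ and $q$ based on $2n$ observations has an error probability of at least
$$\tfrac14(1-\delta/2)^{4n}\ge\tfrac14e^{-4n\delta}.\tag{2.3}$$

## 2.2 VC inequalities

Suppose a class of sets picks out at most $\mathsf S(n)$ subsets from any $n$ points. For the empirical measure of an i.i.d. sample, with probability at least $1-\delta$,
$$\sup_B\big|\sqrt{P_n(B)}-\sqrt{P(B)}\big|\le2\sqrt{\log(8\mathsf S(2n)/\delta)/n}.\tag{2.4}$$
This follows from Boucheron, Bousquet and Lugosi (2005, Theorem 5.1). Also, by Devroye, Györfi and Lugosi (1996, Theorem 12.5),
$$\mathbb P\{\sup_B|P_n(B)-P(B)|>1/4\}\le8\mathsf S(n)e^{-n/512}.\tag{2.5}$$
Finally, $M$ affine functions on $\mathbb R^6$ have at most $CM^6$ sign patterns, with zero counted as a sign.

# 3 Statistical properties of the estimator

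## 3.1 Observation model

We observe $Z_i=\tilde Z_i+\lambda_i$, $i=1,\dots,2n$. The $\tilde Z_i$ are i.i.d. on the line $\theta_0$. The errors $\lambda_i=(\gamma_i,\eta_i)^T$ are i.i.d. and independent of them. The density of $\eta$ is denoted by $f$.

**Assumption 1.** $\|\tilde Z\|\le1$ and $\mathbb E\|\tilde Z-\mathbb E\tilde Z\|^2\ge v$ for some $v\in(0,1]$.

**Assumption 2.**

(a) $\lambda$ has a density $\psi(z)$ that is a nonincreasing function of $\|z\|$.

(b) $\mathbb E(\gamma^2\mid\eta)\le1$ almost surely.

The two bounds by one fix the unit of length, which is taken as known. Condition (b) says that the noise is not much larger than the image. It holds if $\|\lambda\|\le1$, and for $N_2(0,\sigma^2I)$ with $\sigma\le1$. It is preserved by mixing, because it is the linear condition $\int(x^2-1)\psi(x,y)\,dx\le0$. No smoothness and no lower bound on the noise scale are assumed.

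### 3.1.1 Accuracy and robustness

We allow at most $k$ observations to be replaced by arbitrary points. The indices and replacement points are fixed in advance. By conditioning, they may also be random and independent of the retained observations.

**Theorem 3.1.** *Let Assumptions 1 and 2 hold, with at most $k$ such outliers. For every $\beta\in(0,1)$, with probability at least $1-\beta$, every minimizer in (1.1) satisfies*
$$\rho(\hat\theta,\theta_0)\le\omega_f\Big(\frac{C}{v^3}\cdot\frac{\log(n/\beta)+k}{n}\Big).$$

Direct calculation gives the following orders for small $\varepsilon$.

| Noise | $\omega_f(\varepsilon)$ |
|---|---|
| $N_2(0,\sigma^2I)$ | $\sigma\varepsilon^{1/2}$ |
| Uniform on a disc of radius $\sigma$ | $\sigma\varepsilon^{2/3}$ |
| Equal mixture of these two | $\sigma(\varepsilon/\log(1/\varepsilon))^{1/2}$ |
| $pN_2(0,\sigma^2I)+(1-p)N_2(0,I)$, with $\sigma\le p$ and $\varepsilon\le cp$ | at most $\sigma(\varepsilon/p)^{1/2}$ |

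In the last example, of order $\log n$ precise points suffice for accuracy $\sigma$, although they are not labelled.

The bound stays finite when a small fixed fraction of the data, depending on $v$, consists of outliers. We do not claim that the dependence on $k$ is optimal.

If the direction of the line is known, restrict (1.1) to parallel lines and use the distance $|t-t'|$. The proof then gives the bound with $v=1$ under Assumption 2(a) alone, with no tail condition.

### 3.1.2 Optimality

Call a density $\mu$ a *smooth design* if it is $C^2$ on $\mathbb R$, even, nonincreasing on $[0,\infty)$, supported in $[-1/2,1/2]$, and $\int_{\mu>0}(\mu'')^2/\mu<\infty$. An example is $\mu(x)\propto(1-4x^2)_+^4$.

In the next two theorems the line is horizontal, $\theta_0=(\pi/2,t_0)$ with $|t_0|\le1/2$. The first coordinate of $\tilde Z$ has density $\mu$, and there are no outliers.

**Theorem 3.2.** *For each smooth design $\mu$ there is $c>0$ with the following property. Let $\psi$ satisfy Assumption 2 and let $e^{-n}\le\beta\le1/20$. For every estimator $\bar\theta$, even one that depends on $\mu$ and $\psi$, there is a line $\theta_0$ such that*
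$$\mathbb P\Big\{\rho(\bar\theta,\theta_0)\ge\omega_f\Big(\frac{c\log(1/\beta)}n\Big)\Big\}>\beta.$$

If also $\beta\le1/n$, then $\log(n/\beta)\le2\log(1/\beta)$. For these designs and confidence levels, not knowing the noise therefore costs only a constant factor in sample size. The constant does not depend on the noise.

### 3.1.3 The role of unimodality in the plane

For $0<\alpha\le1/2$, let $\mathcal N_\alpha$ consist of all mixtures of the densities
$$\psi_R(z)\propto(R^2-\|z\|^2)^{\alpha-1/2}\,1\{\|z\|<R\},\qquad0<R\le1.$$
The marginal of $\psi_R$ is $f_R(y)=c_\alpha R^{-1-2\alpha}(R^2-y^2)_+^\alpha$. Every member of $\mathcal N_\alpha$ is isotropic, satisfies Assumption 2(b), and has unimodal projections. The class $\mathcal N_{1/2}$ consists of the radially nonincreasing densities on the unit disc, so Theorem 3.1 covers it.

**Theorem 3.3.** *Fix $0<\alpha<1/2$ and a smooth design, and let $\zeta=(1-2\alpha)^2/70$. For all sufficiently large $n$ and every estimator $\bar\theta$, there are a noise density in $\mathcal N_\alpha$ and a line $\theta_0$ such that*
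$$\mathbb P\{\rho(\bar\theta,\theta_0)>\omega_f(n^{\zeta-1})\}\ge1/4.$$

This loss comes from not knowing the noise. The second coordinates form a location sample, and for known unimodal $f$ the error $\omega_f(C\log n/n)$ is attainable with high probability (Compton and Valiant, 2025, Theorem 1.6).

The exponent $1/2$ enters through the following deterministic inequality.

**Theorem 3.4.** *Let $g$ be the marginal of a radially nonincreasing probability density on $\mathbb R^2$. Put $p_j=2\int_j^{j+1}g$ and $a_j=\sqrt{p_j}$ for $j\ge0$. There is an absolute constant $C_0\ge1$ such that, for every real sequence $b$,*
$$\|\Delta a\|\le C_0\big(\|\Delta b\|+\|a-b\|_\infty\big).$$

The quantity $\|\Delta a\|^2$ is a discrete Fisher information. Once $\|\Delta a\|$ exceeds a constant multiple of the sampling error, every histogram compatible with the data retains a fixed fraction of it.

## 3.2 Proofs

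### 3.2.1 Proof of Theorem 3.1

We use Theorem 3.4, which is proved independently in Section 3.2.4. Let $P$ be the law of an uncontaminated observation. By isotropy, for every line $\theta$,
$$e_\theta(Z)\overset d=e_\theta(\tilde Z)+\eta.\tag{3.1}$$
Put $N_0=\lceil C_1(\log(n/\beta)+k)\rceil$ with $C_1$ large. We may assume $N_0\le n$, since otherwise the asserted bound is infinite for large $C$. For a kernel $K$ in a list, write $X=K(D')-K(D)$.

**Step 1: Uniform bounds.** The sets $\{|e_\theta|\in J\}$, with $J$ an interval, are unions of two strips and form a VC class. Outliers change $\sqrt{P_n(B)}$ by at most $\sqrt{k/n}$. By (2.4), with probability at least $1-\beta/2$, all these sets satisfy
$$|\sqrt{P_n(B)}-\sqrt{P(B)}|\le\tau\qquad\text{for all }N\ge N_0.\tag{3.2}$$
For $K\in\mathcal K$, the functions $K^2(D)$ and $K^2(D')$ are combinations of indicators of strips, with nonnegative weights of sum at most one. By the triangle inequality in weighted $\ell^2$, (3.2) holds for these functions too.

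Now condition on the first half and fix $N$. For each pair of lines and each listed kernel, consider the set of blocks on which the average of $X$ exceeds $8\tau$. We claim that this class has $\mathsf S(N)\le Cn^{20}$.

Fix $N$ blocks, and parameterize the pair of affine functions $(e_\theta/w,e_{\theta'}/w)$ by $\mathbb R^6$. Consider the hyperplanes on which one of these functions, at a point of the first half or of a block, equals $\pm j$ with $0\le j\le n+3$, or $\pm2^{-i}$ with $0\le i\le m$. There are $O(n^2)$ such hyperplanes, giving $O(n^{12})$ sign cells. On each cell the list of kernels is constant. For each of its $O(n^2)$ members, the $N$ block averages are affine in the parameter and so give $O(N^6)$ patterns. This proves the claim.

Apply (2.5) to the uncontaminated blocks and sum over $N\ge N_0$. With probability at least $1-\beta/2$, simultaneously for all these levels, pairs and kernels, the fraction of block averages above $8\tau$ is within $1/4$ of its probability. Outliers change this fraction by at most $k/N\le1/8$. We work from now on in the intersection of the two events, and with $N\ge N_0$.

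**Step 2: Every listed kernel has $PX^2\le2$.** For narrow kernels this follows from (3.2) and $(K(D')-K(D))^2\le K^2(D')+K^2(D)$.

For $K^*$, take representations attaining $\rho(\theta,\theta')$ and interpolate them linearly by $\theta_s=(\phi_s,t_s)$, $0\le s\le1$. Put $\eta_s=\lambda^TU_{\phi_s}$ and $\gamma_s=\lambda^TU_{\phi_s+\pi/2}$. Then
$$e_{\theta_s}(Z)=e_{\theta_s}(\tilde Z)+\eta_s,\qquad|\partial_se_{\theta_s}(Z)|\le w(1+|\gamma_s|).$$
Assumption 2(b) gives $\mathbb E\{(1+|\gamma_s|)^2\mid\tilde Z,\eta_s\}\le4$. At almost every $y$, at most two of the $T_j$ have nonzero slope, so
$$(K^{*\prime}(y))^2\le\tfrac12\sum_ju_j^2A_j^{-2}\,1\{j\le|y|\le j+2\}.$$
Writing $X$ as an integral along the path and applying Cauchy–Schwarz, we get
$$PX^2\le2\sum_j\frac{u_j^2}{A_j^2}\int_0^1P(j\le|e_{\theta_s}|/w\le j+2)\,ds.$$
Since $|e_{\theta_s}(\tilde Z)-e_\theta(\tilde Z)|\le w$, (3.1) and (3.2) bound each probability by $P(j-1\le D\le j+3)\le A_j^2$. Thus $PX^2\le2\|u\|^2\le2$.

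An uncontaminated block average therefore has variance at most $4\tau^2$. It deviates from $PX$ by $8\tau$ or more with probability at most $1/16$. Because $1/16+1/4+1/8<1/2$, Step 1 shows that

- a kernel with $PX\le0$ does not produce a defeat;
- a kernel with $PX\ge16\tau$ does.

If $\theta=\theta_0$, then $PX\le0$ by (2.2) and (3.1). Hence $N(\theta_0)<N_0$.

It remains to show that $\theta'=\theta_0$ defeats $\theta$ at level $N_0$ whenever
$$H^2(w)>C_2v^{-3}\tau^2,\qquad w=\rho(\theta,\theta_0),\quad\tau^2=N_0/n,\tag{3.3}$$
for a large constant $C_2$. No such $\theta$ can then minimize $N(\cdot)$.

**Step 3: Displacement of the design.** Fix such a $\theta$. Let $g$ be the density of $\eta/w$, and define $p_j,a_j$ as in Theorem 3.4. Put $x=\Delta a$ and $d=\Delta p$. Both sequences are nonnegative.

Let $S=|e_\theta(\tilde Z)|/w\in[0,1]$. By (3.1) and (2.2),
$$PX=\mathbb E\,G_K(S),\qquad G_K(s)=\int\{K(y)-K(y+s)\}g(y)\,dy\ge0.$$

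Choose representations with $\vartheta=|\phi-\phi_0|\le\pi/2$, and let $M^2=\mathbb Ee_\theta(\tilde Z)^2$. Assumption 1 gives $M\ge\sqrt v\sin\vartheta$ and $|t-t_0|\le M+\vartheta$. Hence $w\le M+2\vartheta\le5M/\sqrt v$.

Let $\kappa$ be the power of two in $(\sqrt v/32,\sqrt v/16]$. Then
$$\mathbb ES^2\ge v/25,\qquad\mathbb P(S\ge2\kappa)\ge v/25-v/64\ge v/50.\tag{3.4}$$
Since $H^2\le2$, condition (3.3) also implies $\kappa\ge1/n\ge2^{-m}$.

**Step 4: Splitting the Hellinger distance.** On $|y|\le\kappa$ let $Q=1-g(\kappa)/g$, with $Q=0$ where $g=0$. Put
$$\Pi=\int_{|y|\le\kappa}Q\,(g-g(\kappa)).$$
We claim that
$$H^2(w)\le4\Pi+15\kappa^{-2}\|x\|^2.\tag{3.5}$$

By symmetry,
$$H^2(w)=2\int_{-1/2}^\infty\big(\sqrt{g(y)}-\sqrt{g(y+1)}\big)^2dy.$$
For $j\ge1$, monotonicity bounds the contribution of $[j,j+1]$ by $(a_{j-1}-a_{j+2})^2$. These terms sum to at most $9\|x\|^2$.

On $[-1/2,1]$,
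$$0\le\sqrt{g(y)}-\sqrt{g(y+1)}\le\big(\sqrt{g(y)}-\sqrt{g(\kappa)}\big)_++\big(\sqrt{g(\kappa)}-\sqrt{g(2)}\big).$$
The square of the first term integrates to at most $\Pi$. For the second, note that $p_0/2\ge\kappa g(\kappa)+(1-\kappa)g(2)$ and $g(2)\ge p_2/2$. Concavity of the square root gives
$$\kappa\big(\sqrt{g(\kappa)}-\sqrt{g(2)}\big)\le(a_0-a_2)/\sqrt2\le\|x\|.$$
This proves (3.5).

**Step 5: The wide kernel detects $\|x\|$.** First,
$$G_{T_j}(s)\ge s^2d_j/16,\qquad0\le s\le1.\tag{3.6}$$
Both sides are linear in $g$, so it suffices to take $g=1\{|y|<R\}$. Then $d_j=2(1-|R-j-1|)_+\le2(R\wedge1)$, and we may assume $j<R<j+2$. Restrict $r$ to $[R,R+s/2]$ if $R\le j+1$, and to $[R-s/2,R]$ otherwise. On this interval (2.1) is at least $(s/2)(R\wedge1)$. Integration gives (3.6). By (3.4), the kernel $K^*$ has
$$PX\ge\frac v{400}\sum_{j<n}\frac{u_jd_j}{A_j}.\tag{3.7}$$

By (3.2), the vector $(a_0,\dots,a_n)$ is feasible in the definition of $b$. The vector $\Delta b$ is the point of smallest norm in a convex set containing $(x_j)_{j<n}$, so $\langle x,\Delta b\rangle\ge\|\Delta b\|^2$. Since $x\ge0$, it follows that $\langle u,x\rangle\ge\|\Delta b\|$.

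Extend $b$ by $b_j=b_n$ for $j>n$. As $a_n^2\le1/(n+1)\le\tau^2$, we have $\|a-b\|_\infty\le3\tau$. Theorem 3.4 yields
$$\langle u,x\rangle\ge\|x\|/C_0-3\tau.\tag{3.8}$$

Next, (3.2) and $S\le1$ give
$$A_j\le2\tau+\sqrt6\,a_{(j-2)\vee0}\le3(a_j+z_j),\qquad z_j=\tau+x_{j-1}+x_{j-2},$$
where $x_{-1}=x_{-2}=0$. Put $\epsilon=1/(8C_0)$. If $a_j\ge\epsilon z_j$, then
$$d_j/A_j\ge x_ja_j/A_j\ge\epsilon x_j/6.$$

Every other index satisfies either $a_j<2\epsilon\tau$ or $x_j\le a_j<2\epsilon(x_{j-1}+x_{j-2})$. Indices of the first kind contribute at most $2\epsilon\tau$ to $\langle u,x\rangle$, by telescoping. Those of the second kind contribute at most $4\epsilon\|x\|$, by Cauchy–Schwarz. Combining this with (3.7) and (3.8),
$$PX\ge cv(\|x\|-C\tau).\tag{3.9}$$

**Step 6: A narrow kernel detects $\Pi$.** Suppose that $\Pi\ge16\tau^2/\kappa$, so that $\Pi\ge16/(\kappa n)$. We find $K\in\mathcal K$, supported in $[-\kappa,\kappa]$, such that
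$$\Gamma:=\int K\,(g-g(\kappa))\ge\Pi/16,\qquad\int K^2g\le2\Gamma.\tag{3.10}$$

If the integral of $g-g(\kappa)$ over the central cell is at least $\Pi/2$, take the indicator of that cell. Since $2\kappa g(\kappa)\le1$, we have $\int K^2g\le\Gamma+1/(\kappa n)\le2\Gamma$.

Otherwise, the region $2^{-m}<|y|\le\kappa$ contributes at least $\Pi/2$ to $\Pi$. The integrand $F=Q(g-g(\kappa))$ is nonincreasing in $|y|$. Hence $\sum_r2rF(r)\ge\Pi/2$, where $r$ runs over the powers of two in $[2^{-m},\kappa]$.

On the cell with outer radius $r\le\kappa$, let $K$ be the largest permitted value not exceeding $Q(r)$. This value is at least $Q(r)/2-1/n$, and the cell has measure at least $r$. Therefore
$$\Gamma\ge\tfrac12\sum_rrF(r)-1/n\ge\Pi/16.$$
Also $K\le Q$, so $\int K^2g\le\int KQg=\Gamma$. This proves (3.10).

For $s\ge2\kappa$ we have $G_K(s)\ge\Gamma$. By (2.2) and Step 1, $A(K)\le2\tau+\sqrt{2\Gamma}\le4\sqrt\Gamma$. Using (3.4), the listed kernel $K/A(K)$ has
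$$PX\ge v\sqrt\Pi/800.\tag{3.11}$$

Finally, (3.3) and (3.5) imply that either $\|x\|$ is at least $c\sqrt{C_2}\,\tau/v$, or $\Pi$ is at least $cC_2\tau^2/v^3$. For large $C_2$, (3.9) or (3.11) gives $PX\ge16\tau$. This proves the theorem.

Assumptions 1 and 2(b) were used only in Steps 2 and 3. For parallel lines $|\partial_se_{\theta_s}|=w$ and $S=1$, which justifies the remark on known direction. ∎

### 3.2.2 Proof of Theorem 3.2

Constants in this proof may depend on $\mu$. When $t_0=0$, an observation has density
$$p(x,y)=\int\mu(x-u)\psi(u,y)\,du.$$
We show that the planar observation carries at most a constant times the information in its projection. Precisely, for $0\le h\le1$,
$$\iint\big(\sqrt{p(x,y-h/2)}-\sqrt{p(x,y+h/2)}\big)^2dx\,dy\le CH^2(h).\tag{3.12}$$

Choose $r_0>0$ with $\mu(r_0)>0$. For $x\ge0$ and $0\le u\le r_0$, we have $\mu(x-u)\ge c\mu(x)$. Given $\eta$, the variable $\gamma$ is symmetric and unimodal, and $|\gamma|\le2$ with probability at least $3/4$. It therefore lies in $[0,r_0]$ with probability at least $3r_0/16$. By symmetry in $x$,
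$$p(x,y)\ge c\,\mu(x)f(y).\tag{3.13}$$

Write $\psi(z)=\int1\{\|z\|<R\}\,d\nu(R)$, and let $W(x,y)=p(x,y)-\mu(x)f(y)$. For $0<y<R$, put $l=(R^2-y^2)^{1/2}$. The disc of radius $R$ contributes
$$-(y/l)\{\mu(x+l)+\mu(x-l)-2\mu(x)\}$$
to $\partial_yW$. In absolute value this is at most $y\int_{-l}^l|\mu''(x-u)|\,du$. Integrating in $R$,
$$|\partial_yW(x,y)|\le y\int|\mu''(x-u)|\,\psi(u,y)\,du.$$
Cauchy–Schwarz then gives
$$\int\frac{(\partial_yW)^2}{p}\,dx\le y^2f(y)\int\frac{(\mu'')^2}\mu.\tag{3.14}$$

For $y\ge0$, put $y_-=|y-h/2|$ and $y_+=y+h/2$. The density $p$ is nonincreasing in $|y|$. By (3.13), the integrand of (3.12) is therefore at most
$$\frac{(p(x,y_-)-p(x,y_+))^2}{p(x,y_-)}\le C\mu(x)\big(\sqrt{f(y_-)}-\sqrt{f(y_+)}\big)^2+2h\int_{y_-}^{y_+}\frac{(\partial_sW(x,s))^2}{p(x,s)}\,ds.$$
Each $s$ belongs to $[y_-,y_+]$ for a set of $y$ of measure at most $h$. Using (3.14) and $\mathbb E\eta^2=\mathbb E\gamma^2\le1$, we bound the left side of (3.12) by $C(H^2(h)+h^2)$.

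By Cauchy–Schwarz,
$$h=\int y\{f(y-h/2)-f(y+h/2)\}\,dy\le\sqrt5\,H(h),\qquad h\le1.$$
This proves (3.12). It also shows that $\omega_f(\varepsilon)\le1$ for $\varepsilon<1/5$.

Take $\varepsilon=c\log(1/\beta)/n\le c$ with $c$ small, and let $h=\omega_f(4\varepsilon)\le1$. The lines $t_0=\pm h/2$ are at distance $h$. By (2.3) and (3.12), under one of them any estimator has error at least $h/2\ge\omega_f(\varepsilon)$ with probability at least $\beta^{1/2}/4>\beta$. ∎

### 3.2.3 Proof of Theorem 3.3

As in Compton and Valiant (2025), we hide information at many random locations. Here the locations are radii, each known only up to a small perturbation. Constants may depend on $\alpha$ and $\mu$.

**Step 1: Construction.** Define $L$, $w$ and $h$ by
$$L=\lfloor n^{(1-2\alpha)/10}\rfloor,\qquad nw^{1+2\alpha}=L^{4/3},\qquad h=c_1wL^{-1/6},$$
where $c_1\in(0,1)$ is small. Then $w\le n^{-2/5}$, so $wL\to0$ and $L^3\le w^{2\alpha-1}$.

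For $1\le i\le L$ let $r_i=1/8+(i-1)/(8L)$. Draw $R_i$ independently and uniformly from $[r_i,r_i+w]$, and set
$$\psi=\frac12\psi^0+\frac1{2L}\sum_{i=1}^L\psi_{R_i},\qquad\psi^0(z)\propto(1-\|z\|^2)_+^4.$$
The beta integral $(1-s)^4=c\int_s^1(u-s)^{\alpha-1/2}(1-u)^{7/2-\alpha}du$ shows that $\psi^0\in\mathcal N_\alpha$. Hence $\psi\in\mathcal N_\alpha$.

For every choice of radii, $f\le C$ and each component of $f$ is nonincreasing on $(0,\infty)$. On the disjoint intervals $[R_i-h,R_i-h/2]$ we have $f(y)-f(y+h)\ge ch^\alpha/L$. Thus, for large $n$,
$$H^2(h)\ge ch^{1+2\alpha}/L=c'L^{(1-2\alpha)/6}/n>n^{\zeta-1}.$$
So $h>\omega_f(n^{\zeta-1})$. It suffices to show that the laws of the sample at $t_0=\pm h$, averaged over the radii, are within total variation $1/2$.

**Step 2: Two $L^2$ estimates.** For an integrable radial function $q$ with marginal $q^\circ$, write $(\mu\star q)(x,y)=\int\mu(x-u)q(u,y)\,du$. Its Fourier transform is $\hat\mu(\xi_1)\widehat{q^\circ}(\|\xi\|)$. Since $|\hat\mu(u)|\le C/(1+|u|)$,
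$$\sup_{s>0}\ s\int_0^{2\pi}|\hat\mu(s\cos\vartheta)|^2d\vartheta<\infty.$$
Plancherel's identity in polar coordinates gives
$$\|\mu\star q\|_2\le C\|q^\circ\|_2,\qquad\|\partial_y(\mu\star q)\|_2\le C\|(q^\circ)'\|_2.\tag{3.15}$$

Put $E_i(y)=(w+||y|-r_i|)^{\alpha-1}1\{|y|\le1\}$. For $R\in[1/8,1/4]$, both partial derivatives of $f_R(y)$ are bounded by $C(R-|y|)^{\alpha-1}1\{|y|<R\}$. Integration in $R$ gives
$$|f_{R_i}-\mathbb Ef_{R_i}|\le CwE_i,\qquad|(\mathbb Ef_{R_i})'|\le CE_i.\tag{3.16}$$

The restrictions of the $E_i$ to $||y|-r_i|<1/(16L)$ have disjoint supports. Because $\alpha<1/2$, each has squared norm at most $Cw^{2\alpha-1}$. Elsewhere $E_i\le CL$. Therefore, for all real $s_i$,
$$\Big\|\sum_is_iE_i\Big\|_2^2\le C(w^{2\alpha-1}+L^3)\sum_is_i^2\le Cw^{2\alpha-1}\sum_is_i^2.\tag{3.17}$$

**Step 3: Shifting the mean density.** Let $\bar p=\mathbb E(\mu\star\psi)$. The component $\mu\star\psi^0$ has finite Fisher information for vertical shifts, as $\psi^0$ does. It is also bounded below on $\|z\|\le3/4$, which contains the supports of all the other components. By (3.15)–(3.17),
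$$\iint(\partial_y\bar p)^2/\bar p\le C+Cw^{2\alpha-1}/L\le Cw^{2\alpha-1}/L.$$
The squared Hellinger distance between samples of size $2n$ from $\bar p$ shifted by $\pm h$ is thus at most $Cnh^2w^{2\alpha-1}/L=Cc_1^2$. Choose $c_1$ so that their total variation distance is at most $1/4$.

**Step 4: Averaging over the radii.** Put $q_i=\mu\star(\psi_{R_i}-\mathbb E\psi_{R_i})/(2L)$. These functions are independent, have mean zero, and integrate to zero. Work in $L^2(1/\bar p)$. For all values of the radii, (3.15)–(3.17) give
$$\Big\|\sum_is_iq_i\Big\|^2\le\Lambda\sum_is_i^2,\qquad\Lambda=Cw^{1+2\alpha}/L^2=CL^{-2/3}/n.$$

Let $q'$ be an independent copy of $q=\sum_iq_i$. By duality,
$$\sum_i\langle q_i,q'\rangle^2\le\Lambda\|q'\|^2\le\Lambda^2L.$$
Each $q_i$ depends only on $R_i$, so the same bound holds for $\sum_i\sup_{R_i}\langle q_i,q'\rangle^2$.

Let $\chi^2$ be the divergence of the averaged sample law from $\bar p^{\otimes2n}$. Hoeffding's lemma, applied conditionally on $q'$, gives
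$$1+\chi^2=\mathbb E(1+\langle q,q'\rangle)^{2n}\le\mathbb Ee^{2n\langle q,q'\rangle}\le e^{2n^2\Lambda^2L}=e^{CL^{-1/3}}\to1.$$
This holds at both offsets, by translation. Together with Step 3 it gives the required total variation bound. ∎

### 3.2.4 Proof of Theorem 3.4

Put $x=\Delta a\ge0$, $d=\Delta p$ and $M=\|a-b\|_\infty$. Note that $\|x\|\le a_0\le1$.

**Step 1: Local averaging preserves the sum of squares.** Let $\ell\ge1$ and $s\ge4\ell$ be integers, and put $q=\lceil\ell^{2/3}\rceil\le\ell$. For a sequence $y$, write $\bar y_j=q^{-1}(y_j+\dots+y_{j+q-1})$. We prove that
$$\sum_{j=s}^{s+\ell-1}d_j^2\le C\sum_{j=s-2\ell}^{s+\ell-1}\bar d_j^{\,2}.\tag{3.18}$$

The planar density is a mixture of indicators of discs, so $g(y)=\int2(R^2-y^2)_+^{1/2}d\nu(R)$ for a positive measure $\nu$. Hence $d_j=\int d_j^R\,d\nu(R)$, where
$$d_j^R=4\int_0^R(1-|y-j-1|)_+\frac{y}{\sqrt{R^2-y^2}}\,dy\ge0.$$
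Both sides of (3.18) are quadratic forms in $\nu$. It therefore suffices to show, for all $R\le R'$, that
$$\sum_{j=s}^{s+\ell-1}d_j^Rd_j^{R'}\le C\sum_{j=s-2\ell}^{s+\ell-1}\bar d_j^R\,\bar d_j^{R'}.\tag{3.19}$$

The left side vanishes unless $R>s$, so assume this. All values of $y$ that occur lie in $[s/2,2s]$. With $B_R=s/\sqrt R$, we obtain
$$d_j^R\le CB_R(R-j+1)^{-1/2}\quad(j<R),\qquad\bar d_j^R\ge cB_R(R-j)^{-1/2}\quad(j+q\le R),$$
and $d_j^R=0$ for $j\ge R$. The same bounds hold for $R'$.

Let $j_0$ be the largest integer in $[s,s+\ell)$ below $R$, and define
$$V(i)=\{(R-j_0+i)(R'-j_0+i)\}^{-1/2}.$$
The left side of (3.19) is at most $CB_RB_{R'}\sum_{i=1}^\ell V(i)$. The sum on the right is at least $cB_RB_{R'}\sum_{i=q+1}^{2\ell}V(i)$.

The function $iV(i)$ is nondecreasing. This is the step that fails for exponents below $1/2$. It gives
$$\sum_{i=1}^qV(i)\le qV(q)(1+\log q),\qquad\sum_{i=q+1}^{2\ell}V(i)\ge qV(q)\log\frac{2\ell+1}{q+1}.$$
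The last logarithm is at least $c(1+\log q)$. This proves (3.19), and hence (3.18).

**Step 2: A Whitney decomposition.** A dyadic interval is a set of integers $I=[s,s+\ell)$, where $\ell$ is a power of two and $s\ge0$ is a multiple of $\ell$. Call it *regular* if $s\ge4\ell$ and $a_{s-4\ell}\le2a_{s+4\ell}$.

Each index lies in finitely many regular intervals. Let $\mathcal I$ be the family of maximal ones, and let $\mathcal J$ be the set of indices that lie in none. Define
$$\delta(I)=a_{(s-4\ell)\vee0}-a_{s+4\ell}.$$
By Cauchy–Schwarz, $\delta(I)\le\sqrt{8\ell}\,\|x\|$. We claim that, for each $\ell$,
$$\sum_{I\text{ irregular},\ |I|=\ell}\delta(I)\le C\sqrt\ell\,\|x\|.\tag{3.20}$$

Four of these intervals have $s<4\ell$. If there are others, let $I_1$ be the leftmost, with left endpoint $s_1$. Its irregularity gives $a_{s_1-4\ell}\le2\delta(I_1)$. Each $x_j$ appears in at most eight of the numbers $\delta(I)$. The sum over these other intervals is therefore at most $8a_{s_1-4\ell}\le16\delta(I_1)$, which proves (3.20).

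Each $j\in\mathcal J$ is an irregular interval of length one. Each $I\in\mathcal I$ has an irregular dyadic parent, whose value of $\delta$ is at least $\delta(I)$. Consequently
$$\sum_{j\in\mathcal J}x_j\le C\|x\|,\qquad\sum_{I\in\mathcal I,\ |I|=\ell}\delta(I)\le C\sqrt\ell\,\|x\|.\tag{3.21}$$

The enlargements $I^*=[s-2\ell,s+2\ell)$, $I\in\mathcal I$, have bounded overlap. Indeed, suppose that two of them meet and that the lengths satisfy $\ell'\le\ell/8$. The indices used to test regularity of the parent of the smaller interval then lie within $2\ell+11\ell'\le4\ell$ of $s$. That parent would be regular, contrary to maximality. So at most three lengths occur at any index, with at most four intervals of each length.

**Step 3: Summation.** Since $x_j\le|\Delta b_j|+2M$, (3.21) gives
$$\sum_{j\in\mathcal J}x_j^2\le\|x\|\,\|\Delta b\|+CM\|x\|.$$

Let $I\in\mathcal I$. The numbers $a_j$ with $|j-s|\le4\ell$ either all vanish or agree within a factor of two. As $d_j=x_j(a_j+a_{j+1})$, inequality (3.18) holds on $I$ with $x$ in place of $d$.

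Telescoping gives $0\le\bar x_j\le|\overline{\Delta b}_j|+2M/q$, and hence
$$\bar x_j^2\le\overline{\Delta b}_j^{\,2}+4M\bar x_j/q.$$
Sum this over $s-2\ell\le j<s+\ell$ and use Jensen's inequality. We obtain
$$\sum_{j\in I}x_j^2\le C\sum_{j\in I^*}(\Delta b_j)^2+CM\ell^{-2/3}\delta(I).$$

Now sum over $\mathcal I$, using bounded overlap and (3.21), and add the contribution of $\mathcal J$:
$$\|x\|^2\le\|x\|\,\|\Delta b\|+C\|\Delta b\|^2+CM\|x\|\sum_{i\ge0}2^{-i/6}.$$
Solving this quadratic inequality gives $\|x\|\le C_0(\|\Delta b\|+M)$. ∎

# Bibliography

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* 6, 170–176.

Bickel, P. J. and Ritov, Y. (1987). Efficient estimation in the errors in variables model. *Ann. Statist.* 15, 513–540.

Birgé, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete* 65, 181–237.

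Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.* 9, 323–375.

Compton, S. and Schramm, T. (2026). Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.

Compton, S. and Valiant, G. (2025). Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730.

Dattner, I. (2007). *Statistical properties of the Hough transform estimator.* Master's thesis, University of Haifa.

Davies, P. L. and Kovac, A. (2001). Local extremes, runs, strings and multiresolution. *Ann. Statist.* 29, 1–65.

Devroye, L., Györfi, L. and Lugosi, G. (1996). *A Probabilistic Theory of Pattern Recognition.* Springer.

Donoho, D. L. (1988). One-sided inference about functionals of a density. *Ann. Statist.* 16, 1390–1420.

Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. *Ann. Statist.* 19, 633–667.

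Goldenshluger, A. and Zeevi, A. (2004). The Hough transform estimator. *Ann. Statist.* 32, 1908–1932.

Gupta, S., Lee, J. C. H. and Price, E. (2023). Finite-sample symmetric mean estimation with Fisher information rate. arXiv:2306.16573.

Han, Y., Shetty, A. and Shkrob, J. (2026). An empirical Bayes perspective on heteroskedastic mean estimation. arXiv:2603.13499.

Huber, P. J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.* 35, 73–101.

Lepskii, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* 35, 454–466.

Lugosi, G. and Mendelson, S. (2020). Risk minimization by median-of-means tournaments. *J. Eur. Math. Soc.* 22, 925–965.

Princen, J., Illingworth, J. and Kittler, J. (1994). Hypothesis testing: a framework for analyzing and optimizing Hough transform performance. *IEEE Trans. Pattern Anal. Mach. Intell.* 16, 329–341.

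Stone, C. J. (1975). Adaptive maximum likelihood estimators of a location parameter. *Ann. Statist.* 3, 267–284.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer.

Wang, Q. and Gao, C. (2026). Instance-optimal adaptive location estimation via multiscale mid-summaries. arXiv:2609.20749.
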